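# A Short Derivation of the Asymptotic Distribution of Multi-Step Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic distribution of the two-step and multi-step estimators of Doornik (2011), which start from least trimmed squares, is derived from first principles. The errors are IID with a bounded, symmetric, unimodal density that is continuous at the two cut-offs and not flat up to the first. The regressors are fixed or independent of the errors, and satisfy second-moment conditions. One linearization, proved with Chebyshev's inequality, handles both the initial estimator and all later steps. Under normality it is also shown that, with probability tending to one, the iteration stops, and that the final estimator has the distribution conjectured by Doornik.

## 1 Introduction

Least trimmed squares (LTS) can withstand a large fraction of outliers, but is inefficient when there are none. A common remedy is to use it only to flag outliers, and then to apply ordinary least squares (OLS) to the remaining observations. Doornik (2011) studies a version of this procedure, called ELTS, and finds its asymptotic distribution after any fixed number of steps.

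His derivation combines two substantial results. One is the expansion of LTS, which Víšek (2006) establishes in three papers totalling eighty pages. The other is the expansion of a single reweighting step, which Johansen and Nielsen (2009) obtain by empirical process methods.

We use neither. LTS is itself OLS on the observations whose residuals lie below a cut-off. So LTS and the reweighting step involve the same truncated sums, and these need to be linearized only once. If the remainder is small *relative to the distance from the true value*, the linearization also gives the rate of convergence of LTS and controls the iteration. Only the consistency of LTS needs a separate argument. The main tools are the inequalities of Chebyshev and Hoeffding, a count of the regions cut out by hyperplanes, and the Lindeberg central limit theorem. The Appendix contains complete proofs.

The model has $n$ observations and $k$ regressors, of which the first is the intercept $x_{i1}=1$:
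$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n.$$
Residuals are written $r_i(b)=y_i-x_i'b$, and $r_{(i)}(b)$ when ordered by absolute value. We write $|\cdot|$ for the Euclidean norm, $I[\cdot]$ for an indicator, and $\operatorname{ave}$ for $n^{-1}\sum_{i=1}^n$.

## 2 Least trimmed squares

The LTS estimator of Rousseeuw (1984), denoted $\hat\beta_0$, is any measurable minimizer over $\mathbb R^k$ of
$$L(b)=\frac1n\sum_{i=1}^H r_{(i)}^2(b).$$
Two trimming fractions $0<\alpha_2\le\alpha_1<1$ are fixed. The first is for LTS, with $H/n=1-\alpha_1+O(n^{-1/2})$. The second is for the later steps. Let $f$ and $F$ be the density and distribution function of $\epsilon_i/\sigma$, and for $j=1,2$ put
$$p_j=1-\alpha_j,\quad c_j=F^{-1}(1-\alpha_j/2),\quad \lambda_j=p_j-2c_jf(c_j),\quad \tau_j=\int_{-c_j}^{c_j}z^2f(z)\,dz,$$
$$S_j=n^{-1/2}\sum_{i=1}^n x_i\epsilon_i\,I[|\epsilon_i|\le\sigma c_j].$$

**Assumption 1.** The errors are IID. The density $f$ is bounded, symmetric, non-increasing on $[0,\infty)$, and continuous at $c_1$ and $c_2$. Moreover, $\lambda_1>0$.

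**Assumption 2.** The regressors are fixed, with
$$\operatorname{ave}x_ix_i'\to\Sigma>0,\qquad \lim_{K\to\infty}\limsup_{n\to\infty}\ \operatorname{ave}|x_i|^2I[|x_i|>K]=0.$$
Alternatively, they are random, independent of the errors, and satisfy these conditions almost surely with non-random $\Sigma$.

There is probability mass beyond $c_j$, so $f(c_j)>0$. Also $\lambda_2\ge\lambda_1>0$, because $\lambda_j=2\int_0^{c_j}\{f(z)-f(c_j)\}\,dz$.

Assumption 2 covers both of Doornik's cases. It holds for IID regressors with $\Sigma=E[x_ix_i']>0$, by the strong law of large numbers. It holds for fixed regressors under Víšek's conditions, which include $\operatorname{ave}|x_i|^4=O(1)$.

Doornik states symmetry and $\lambda_1>0$ explicitly, and inherits monotonicity of $f$ from Víšek. Some such condition is needed. In the location model with $H=n/2$, let $f$ have narrow peaks of mass $0.4$, $0.2$, $0.4$ at $-1,0,1$, with thin notches at $\pm c_1$ to make $\lambda_1>0$. The limit of $L$ is about $0.3$ at the true value and about $0.08$ at distance $0.8$ from it, so LTS is inconsistent.

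The expansion of LTS is
$$n^{1/2}\Sigma(\hat\beta_0-\beta)=S_1/\lambda_1+o_p(1).\tag{1}$$
It is proved here as the case $m=0$ of Theorem 1.

## 3 Reweighting LTS

One-step regression estimators were studied by Bickel (1975). Versions that discard observations with large residuals are analysed by Ruppert and Carroll (1980), Welsh and Ronchetti (2002), and Johansen and Nielsen (2009). Doornik's version re-estimates the scale at each step, with a correction for truncation.

### 3.1 The multi-step procedure

*Initial step.* Compute $\hat\beta_0$ and
$$\hat s_0^2=\frac{p_1}{\tau_1}\,\frac{nL(\hat\beta_0)}{H-k}.$$

*Step $m\ge1$.* Select $\mathcal N_m=\{i:|r_i(\hat\beta_{m-1})|\le c_2\hat s_{m-1}\}$. Let $\hat\beta_m$ be OLS on $\mathcal N_m$, with residual sum of squares $Q_m$ and degrees of freedom $\nu_m=\#\mathcal N_m-k$. Put
$$\hat s_m^2=\frac{p_2}{\tau_2}\,\frac{Q_m}{\nu_m}.$$

Then $\hat\beta_m$ is ELTS($m$). If a step is undefined, the estimates may be given any value; the proofs show that this has vanishing probability. Write
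$$q=2c_2f(c_2)/p_2=1-\lambda_2/p_2\in(0,1).$$

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $m\ge0$, we have $\hat s_m-\sigma=O_p(n^{-1/2})$ and*
$$n^{1/2}\Sigma(\hat\beta_m-\beta)=q^m\frac{S_1}{\lambda_1}+(1-q^m)\frac{S_2}{\lambda_2}+o_p(1).\tag{2}$$
*Consequently $n^{1/2}(\hat\beta_m-\beta)\xrightarrow{D}N_k[0,\sigma^2v_m\Sigma^{-1}]$, where*
$$v_m=\frac{q^{2m}\tau_1}{\lambda_1^2}+\frac{2q^m(1-q^m)\tau_1}{\lambda_1\lambda_2}+\frac{(1-q^m)^2\tau_2}{\lambda_2^2}.\tag{3}$$

This is the result of Doornik (2011, §A.1). In his notation $q_1=2c_2f(c_2)/\lambda_1$ and $q_2=q$. For $m\ge1$ the coefficients of $S_1$ and $S_2$ in (2) are then $q_1q_2^{m-1}/p_2$ and $(1+q_2+\dots+q_2^{m-1})/p_2$. In particular,
$$v_1=\frac{\tau_2+(2q_1+q_1^2)\tau_1}{p_2^2},\qquad v_2=\frac{(1+q_2)^2\tau_2+\{2q_1q_2(1+q_2)+q_1^2q_2^2\}\tau_1}{p_2^2}.$$

### 3.2 Iterating to convergence

By (3), $v_m\to\tau_2/\lambda_2^2$, the variance factor of LTS with trimming $\alpha_2$. Doornik conjectures that, under normality, this limit applies when the steps are repeated until nothing changes. That requires control of the remainder over all $m$, which we obtain when the scale update is a contraction. The slope of that update is
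$$\kappa=c_2f(c_2)\left(\frac{c_2^2}{\tau_2}-\frac1{p_2}\right)>0.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\kappa<1$. The last condition always holds for normal errors. Then the remainder in (2) is $o_p(1)$ uniformly in $m\ge0$. With probability tending to one, $(\hat\beta_m,\hat s_m)$ is constant after finitely many steps. The final estimate $\hat\beta_*$ satisfies*
$$n^{1/2}(\hat\beta_*-\beta)\xrightarrow{D}N_k\!\left[0,\ \sigma^2\Sigma^{-1}\tau_2/\lambda_2^2\right].$$

Under normality $\tau_2=\lambda_2$, which gives the distribution in equation (7) of Doornik (2011).

## 4 A comparison with earlier derivations

The existing route has five stages. Here the last four all follow from Lemma 1 of the Appendix.

| Stage | Earlier source | Argument used here |
|---|---|---|
| Consistency of LTS | Víšek (2006, Part I) | comparison with a bounded loss |
| Rate of LTS | Víšek (2006, Part II) | Lemma 1 at the LTS solution |
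| Expansion of LTS | Víšek (2006, Part III) | the same equation |
| One reweighting step | Johansen and Nielsen (2009) | Lemma 1 in the OLS formula |
| Uniformity in $m$ | Johansen and Nielsen (2013) | the same recursion |

Much of the saving comes from treating the cut-off as a free parameter. The sums then have independent terms, and the ordering of the residuals enters the expansion only through the equation saying that $H$ observations are retained. No derivative of $f$ and no fourth moments are required.

The ingredients are classical. The relative form of the remainder, and its proof by Chebyshev's inequality on geometrically growing regions, adapt Huber (1967, Lemma 3); see also Pollard (1985). Víšek also linearizes the normal equations of LTS. The fixed-point property of LTS underlies the algorithm of Rousseeuw and van Driessen (2006). The bounded loss in §A.2 is Huber's skip loss, and the counting argument there is that of Vapnik and Chervonenkis (1971).

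The contraction argument in §A.5 follows Johansen and Nielsen (2013), who obtain the limiting expansion of the iteration given a rate for the initial estimator. Extensions are in Jiao and Nielsen (2017) and Jiao (2026). So neither the limit in Theorem 2 nor the coefficient $\kappa$ is new. We have not seen the proof of finite termination elsewhere.

Among other treatments of LTS, Čížek (2006) allows nonlinear models and dependent data, with a longer analysis. Zuo (2022) gives a concise empirical process argument. His limiting variance, however, has $p_1$ in place of $\lambda_1$, so it does not yield (1).

## 5 Conclusions

The distribution of ELTS, including that of its starting value, follows from one consistency argument and one linearization. The assumptions cover the fixed and IID regressors of Doornik's theorem. Johansen and Nielsen also allow autoregressions in the reweighting step. Doornik leaves that case conditional on an expansion of LTS, and it is not treated here.

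## A Appendix

By equivariance we take $\beta=0$ and $\sigma=1$. We treat the regressors as fixed; the random case follows by conditioning and dominated convergence. The intercept ensures $|x_i|\ge1$. The letter $C$ denotes constants that depend only on $f$, the cut-offs, $k$ and $\sup_n\operatorname{ave}|x_i|^2$.

### A.1 Linearization of the truncated sums

For $\theta=(b,s)$ write $r_i=\epsilon_i-x_i'b$ and $I_i=I[|r_i|\le s]$, and define
$$N(\theta)=\operatorname{ave}I_i,\quad G(\theta)=\operatorname{ave}x_ir_iI_i,\quad V(\theta)=\operatorname{ave}r_i^2I_i,\quad A(\theta)=\operatorname{ave}x_ix_i'I_i.$$
Fix $j\in\{1,2\}$ and drop it from $c,p,\lambda,\tau$. Distances are measured by $|b-\tilde b|+|s-\tilde s|$, and $d(\theta)=|b|+|s-c|$ is the distance from $\theta^\circ=(0,c)$. Computing means and variances shows that
$$G(\theta^\circ)=n^{-1/2}S_j,\qquad N(\theta^\circ)-p,\qquad V(\theta^\circ)-\tau\qquad\text{are all }O_p(n^{-1/2}).\tag{4}$$

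**Lemma 1.** *Let $\delta_n\to0$ be non-random. Uniformly on $d(\theta)\le\delta_n$, we have $A(\theta)=p\Sigma+o_p(1)$ and*
$$\begin{aligned}G(\theta)&=G(\theta^\circ)-\lambda\Sigma b+R,\\ N(\theta)&=N(\theta^\circ)+2f(c)(s-c)+R,\\ V(\theta)&=V(\theta^\circ)+2c^2f(c)(s-c)+R.\end{aligned}$$
*Here and below, $R$ stands for any term satisfying*
$$\sup_{d(\theta)\le\delta_n}\frac{|R(\theta)|}{d(\theta)+n^{-1/2}}=o_p(1).$$

*Proof.* We may assume $n^{-1/2}\le\delta_n\le c/8$, so that every $s$ below lies in $[c/2,2c]$. Splitting the average at $|x_i|=K$, Assumption 2 gives
$$\operatorname{ave}|x_i|^2w(|x_i|\delta_n)\to0\quad\text{for every bounded }w\text{ with }w(0+)=0.\tag{5}$$
Let $\Delta_n$ be this average for $w(t)=\min(1,t)$. Each coordinate of $N,G,V$ is an average of independent terms $\psi_i(\theta)=a_ir_i^lI_i$, with $l\in\{0,1,2\}$ and non-random $|a_i|\le|x_i|$.

*Means.* We have $E[r_i^lI_i]=h_l(x_i'b,s)$, where
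$$h_l(u,s)=\int_{u-s}^{u+s}(z-u)^lf(z)\,dz.$$
Since $f$ is continuous at $\pm c$, the functions $h_0,h_1,h_2$ are differentiable at $(0,c)$. By symmetry their gradients there are
$$(0,\,2f(c)),\qquad(-\lambda,\,0),\qquad(0,\,2c^2f(c)).\tag{6}$$
They are also bounded. Hence the error of the linear approximation is at most $t\,w(t)$ whenever $|u|+|s-c|\le t$, for some bounded non-decreasing $w$ with $w(0+)=0$. Take $t=|x_i|d(\theta)$, multiply by $|a_i|$ and average. By (5) and $\operatorname{ave}x_ix_i'\to\Sigma$, the three expansions hold for the means, with error $o(1)d(\theta)$.

*An envelope.* Let $\theta$ be within distance $t$ of $\tilde\theta=(\tilde b,\tilde s)$. On moving from $\tilde\theta$ to $\theta$, both $r_i$ and $|r_i|-s$ change by at most $|x_i|t$. So $I_i$ can change only if
$$J_i=I\big[\,\big||r_i(\tilde b)|-\tilde s\big|\le|x_i|t\,\big]$$
equals one, and $EJ_i\le C\min(1,|x_i|t)$ because $f$ is bounded. Retained residuals are at most $2c$ in absolute value. Therefore
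$$|\psi_i(\theta)-\psi_i(\tilde\theta)|\le\omega_i(\tilde\theta,t):=C|x_i|\{\min(1,|x_i|t)+J_i\},$$
$$E\omega_i\le C|x_i|^2t,\qquad E\omega_i^2\le C|x_i|^2\min(1,|x_i|t).\tag{7}$$

With $\tilde\theta=\theta^\circ$ and $t=\delta_n$, each entry of $A(\theta)-A(\theta^\circ)$ is bounded by $\operatorname{ave}|x_i|^2J_i$, whose mean is at most $C\Delta_n\to0$. Further, $EA(\theta^\circ)\to p\Sigma$. The entries of $A(\theta^\circ)$ have variance at most $C\max_{i\le n}|x_i|^2/n$, which tends to zero by Assumption 2. This proves the claim about $A$.

*Fluctuations.* Let $Z(\theta)$ be $\operatorname{ave}\{\psi_i(\theta)-\psi_i(\theta^\circ)\}$ minus its mean. It remains to show that $Z$ is of type $R$.

Fix $\eta\in(0,1)$. For each radius $t=2^un^{-1/2}\le2\delta_n$, $u=0,1,\dots$, cover the ball $d(\theta)\le t$ by balls of radius $\eta t$ with centres in it. By scaling, the number $C_\eta$ of balls needed depends only on $\eta$ and $k$. On the small ball with centre $\tilde\theta$, put $W=\operatorname{ave}\omega_i(\tilde\theta,\eta t)$. Then
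$$|Z(\theta)|\le|Z(\tilde\theta)|+W+EW\le|Z(\tilde\theta)|+|W-EW|+C\eta t.$$
By (7), both $Z(\tilde\theta)$ and $W$ have variance at most $C\Delta_n/n$. By Chebyshev's inequality, the probability that $|Z(\tilde\theta)|$ or $|W-EW|$ exceeds $\eta t$, for any small ball at any radius, is at most
$$\sum_{u\ge0}\frac{2C_\eta\,C\Delta_n}{\eta^2\,4^u}\to0.$$
Every $\theta$ with $d(\theta)\le\delta_n$ is covered at some radius $t\le2d(\theta)+n^{-1/2}$. So, with probability tending to one, $|Z(\theta)|\le C\eta\{d(\theta)+n^{-1/2}\}$ for all such $\theta$. As $\eta$ is arbitrary, the lemma follows. ∎

### A.2 Consistency of LTS

**Lemma 2.** $\hat\beta_0\xrightarrow{p}0$.

*Proof.* Take $j=1$. Put $\rho(r)=\min(r^2,c^2)$ and $M(b)=\operatorname{ave}\rho(\epsilon_i-x_i'b)$.

*Comparison.* For every $b$,
$$M(b)\le L(b)+(1-H/n)c^2.$$
At $b=0$ this becomes an equality if $c^2$ is replaced on both sides by the sample quantile $r_{(H)}^2(0)$. That quantile tends to $c^2$ in probability, and both sides are Lipschitz in $c^2$ with constant one. Since $L(\hat\beta_0)\le L(0)$, it follows that
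$$M(\hat\beta_0)\le M(0)+o_p(1).\tag{8}$$

*Uniform convergence.* Let $[u]$ be the multiple of $1/n$ in $[-n,n]$ nearest to $u$, with ties rounded up. For all $u$,
$$|\rho(\epsilon_i-u)-\rho(\epsilon_i-[u])|\le c/n+c^2I[|\epsilon_i|>n-c],$$
and the right side has mean tending to zero. The vector $([x_i'b])_{i\le n}$ is determined by the position of $b$ relative to at most $2n^3$ fixed hyperplanes. Now $\ell$ hyperplanes divide $\mathbb R^k$ into $O(\ell^k)$ regions, counting those of every dimension. So this vector takes $O(n^{3k})$ values.

For each value, the inequality of Hoeffding (1963) bounds the probability that $\operatorname{ave}\rho(\epsilon_i-[x_i'b])$ is more than $\eta$ from its mean by $2\exp(-2n\eta^2/c^4)$. A union bound gives
$$\sup_{b\in\mathbb R^k}|M(b)-EM(b)|=o_p(1).\tag{9}$$

*Identification.* The function $\mu(u)=E\rho(\epsilon_i-u)-E\rho(\epsilon_i)$ is even, and
$$\mu'(u)=-2h_1(u,c)=2\int_0^c z\{f(u-z)-f(u+z)\}\,dz.$$
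This is non-negative for $u\ge0$, by symmetry and monotonicity of $f$. By (6) it equals $2\lambda u+o(u)$ near zero. Hence $\mu(u)\ge a\min(1,u^2)$ for some $a>0$.

Choose $K$ such that $\operatorname{ave}x_ix_i'I[|x_i|\le K]\ge\Sigma/2$ for large $n$. When $|x_i|\le K$ we have $\min\{1,(x_i'b)^2\}\ge(x_i'b)^2/(1+K^2|b|^2)$. Therefore
$$EM(b)-EM(0)=\operatorname{ave}\mu(x_i'b)\ge\frac{a\,b'\Sigma b}{2(1+K^2|b|^2)}.$$
By (8) and (9), the right side is $o_p(1)$ at $b=\hat\beta_0$. It is bounded away from zero outside any neighbourhood of the origin, so $\hat\beta_0\xrightarrow{p}0$. ∎

### A.3 Asymptotic distribution of LTS

We prove (2) and the claim about the scale for $m=0$. Take $j=1$, and put $\hat c=|r_{(H)}(\hat\beta_0)|$ and $\hat\theta=(\hat\beta_0,\hat c)$.

By Lemma 2 we can let $\delta_n\to0$ so slowly that $|\hat\beta_0|+n^{-1/2}=o_p(\delta_n)$. Lemma 1 and (4) give
$$N(\hat\beta_0,\,c\pm\delta_n/2)=H/n\pm f(c)\delta_n+o_p(\delta_n).$$
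Since $N$ is non-decreasing in $s$, we have $|\hat c-c|\le\delta_n/2$ with probability tending to one. So we may assume $d(\hat\theta)\le\delta_n$ and $\hat c>0$.

On any set of $H$ observations with the smallest absolute residuals, $\hat\beta_0$ satisfies the OLS normal equations, since otherwise $L$ could be reduced. This set is almost surely unique. Indeed, if observations $i_1\ne i_2$ could be exchanged, subtracting the two sets of normal equations would give $x_{i_1}r_{i_1}=x_{i_2}r_{i_2}$. The intercept gives $r_{i_1}=r_{i_2}=\pm\hat c\neq0$. Then $x_{i_1}=x_{i_2}$, and so $\epsilon_{i_1}=\epsilon_{i_2}$, which has probability zero. Thus
$$G(\hat\theta)=0,\qquad N(\hat\theta)=H/n,\qquad V(\hat\theta)=L(\hat\beta_0).$$

By Lemma 1 and (4), the first two equations read
$$\lambda\Sigma\hat\beta_0=n^{-1/2}S_1+R,\qquad 2f(c)(\hat c-c)=O_p(n^{-1/2})+R.\tag{10}$$
Hence $d(\hat\theta)\le O_p(n^{-1/2})+o_p(1)\,d(\hat\theta)$, so $d(\hat\theta)=O_p(n^{-1/2})$. The remainders in (10) are then $o_p(n^{-1/2})$, which proves (1). Finally, the expansion of $V$ gives $L(\hat\beta_0)=\tau_1+O_p(n^{-1/2})$, so $\hat s_0=1+O_p(n^{-1/2})$.

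### A.4 Asymptotic distribution of ELTS($m$)

Now take $j=2$ and $\delta_n=n^{-1/4}$, and put $\theta_m=(\hat\beta_m,c\hat s_m)$. By the OLS formulae, $\theta_{m+1}$ is the image of $\theta_m$ under the map $\theta\mapsto\theta^+$ given by
$$b^+=b+A^{-1}G,\qquad s^+=c\left\{\frac p\tau\cdot\frac{V-G'A^{-1}G}{N-k/n}\right\}^{1/2}.$$
By Lemma 1 and (4), $G$, $N-p$ and $V-\tau$ are $O_p(1)\{d(\theta)+n^{-1/2}\}$ uniformly on $d(\theta)\le\delta_n$. With probability tending to one, the map is therefore defined on this whole ball. Products of two of these quantities are of type $R$, as are $k/n$ and $\{A^{-1}-(p\Sigma)^{-1}\}G$. So
$$b^+=b+(p\Sigma)^{-1}G+R,\qquad s^+-c=\frac c2\left(\frac V\tau-\frac Np\right)+R.$$
Inserting the expansions of Lemma 1,
$$b^+=qb+n^{-1/2}(p\Sigma)^{-1}S_2+R,\qquad s^+-c=\kappa(s-c)+U_n+R,\tag{11}$$
where $U_n=\frac c2\{V(\theta^\circ)/\tau-N(\theta^\circ)/p\}=O_p(n^{-1/2})$.

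By §A.3, $d(\theta_0)=O_p(n^{-1/2})$. Induction with (11) gives $d(\theta_m)=O_p(n^{-1/2})$ for each fixed $m$, and
$$n^{1/2}\Sigma\hat\beta_{m+1}=q\,n^{1/2}\Sigma\hat\beta_m+(1-q)S_2/\lambda_2+o_p(1),\tag{12}$$
using $1/p_2=(1-q)/\lambda_2$. Solving this recursion from (1) yields (2).

The leading term of (2) is $n^{-1/2}\sum_ix_iz_i$, where
$$z_i=\epsilon_i\left\{\frac{q^m}{\lambda_1}I[|\epsilon_i|\le c_1]+\frac{1-q^m}{\lambda_2}I[|\epsilon_i|\le c_2]\right\}.$$
The $z_i$ are IID and bounded, with mean zero. Because $c_1\le c_2$, their variance is (3). Since $\max_{i\le n}|x_i|^2/n\to0$, Lindeberg's theorem gives the limit $N_k[0,v_m\Sigma]$. This proves Theorem 1. ∎

### A.5 The fully iterated estimator

*Uniformity.* Let $\gamma=\max(q,\kappa)<1$. By (11), on $d(\theta)\le\delta_n$,
$$d(\theta^+)\le(\gamma+\eta_n)d(\theta)+\zeta_n,$$
where $\eta_n=o_p(1)$ and $\zeta_n=O_p(n^{-1/2})$ do not depend on $\theta$. Put
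$$D_n=\max\{d(\theta_0),\,2\zeta_n/(1-\gamma)\}=O_p(n^{-1/2}).$$
With probability tending to one, $\eta_n\le(1-\gamma)/2$ and $D_n\le\delta_n$, while $A>0$ and $N>k/n$ throughout $d(\theta)\le\delta_n$. On this event, induction gives $d(\theta_m)\le D_n$ for all $m$.

The remainder in (12) is thus $o_p(1)$ uniformly in $m$. Solving the recursion multiplies its bound by at most $1/(1-q)$, so (2) holds uniformly.

*Termination.* On the same event, every OLS fit is unique and $Q_m,\nu_m>0$ for $m\ge1$. Put $g=c^2p/\tau>1$ and $t=gQ_m/\nu_m$. The set $\mathcal N_{m+1}=\{i:r_i^2(\hat\beta_m)\le t\}$ minimizes $\sum_{i\in\mathcal N}\{r_i^2(\hat\beta_m)-t\}$ over all subsets $\mathcal N$. Comparing it with $\mathcal N_m$, and then using Bernoulli's inequality,
$$Q_{m+1}\le\sum_{i\in\mathcal N_{m+1}}r_i^2(\hat\beta_m)\le Q_m\left\{1+g\left(\frac{\nu_{m+1}}{\nu_m}-1\right)\right\}\le Q_m\left(\frac{\nu_{m+1}}{\nu_m}\right)^g.$$
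So $Q_m/\nu_m^g$ is non-increasing. It depends only on $\mathcal N_m$, and hence takes finitely many values. For some $m$, therefore, equality holds throughout the display.

The first equality forces $\hat\beta_{m+1}=\hat\beta_m$, and the last forces $\nu_{m+1}=\nu_m$. Then $Q_{m+1}=Q_m$, so $\theta_{m+1}=\theta_m$ and the iteration has stopped. Letting $m\to\infty$ in the uniform version of (2) gives
$$n^{1/2}\Sigma\hat\beta_*=S_2/\lambda_2+o_p(1),$$
and Lindeberg's theorem applies as before.

*Normal errors.* Let $\chi=\int_{-c}^cz^4f(z)\,dz$. For the standard normal density, integration by parts gives $2cf(c)=p-\tau$ and $2c^3f(c)=3\tau-\chi$. Hence
$$\kappa=1-\frac{p\chi-\tau^2}{2p\tau}<1$$
by the Cauchy–Schwarz inequality. This proves Theorem 2. ∎
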